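# Optimal sampling beyond Hilbert spaces: spaces of cotype 2 that need exponentially many samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Hilbert-valued function can be approximated accurately and stably in the span of $s$ known dictionary elements from $O(s\log s)$ samples. We show that the Hilbert space hypothesis cannot be replaced by any weaker assumption on type and cotype alone. First, we construct a Banach space of cotype 2 with the following property. For $2\le s\le m\le e^{cs}$ and a suitable dictionary, every randomized adaptive method that uses $m$ exact samples misses the best approximation error by a factor $c\sqrt{s/\log m}$ on some function. This is within a factor $O(\sqrt{\log m})$ of the worst behaviour possible in any Banach space. Second, for every type $r$ and cotype $q$ with $(r,q)\neq(2,2)$, we construct a space in which stability under worst-case noise needs exponentially many samples for suitable dictionaries. The space can be 2-uniformly convex when $r<2$, and then $O(s\log s)$ samples suffice for exact data. In every Banach space, $e^{O(s)}$ samples suffice. The first construction rests on a new property of the Hilbert-valued square-root LASSO.**

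## I. Introduction

Fix a probability space $(D,\mathcal D,\rho)$, a real Banach space $\mathbb V$, and $s$ real functions $\phi_\iota\in L^2_\rho(D)$, $\iota\in S$. Write $P_S$ for their span, $P_{S;\mathbb V}=\{\sum_\iota c_\iota\phi_\iota:c_\iota\in\mathbb V\}$, and $\|\cdot\|$ for the norm of $L^2_\rho(D;\mathbb V)$. The task is to approximate $f:D\to\mathbb V$, nearly as well as $P_{S;\mathbb V}$ allows, from data $b_i=f(y_i)+n_i$, $i=1,\dots,m$. The usual method is weighted least squares:

$$\hat f\in\operatorname{argmin}\{\|b-p\|_m:p\in P_{S;\mathbb V_h}\},\qquad \|g\|_m^2=\frac1m\sum_{i=1}^m w(y_i)\|g(y_i)\|_{\mathbb V}^2. \tag{1}$$

Here $\mathbb V_h\subseteq\mathbb V$ is a reflexive subspace, such as a finite element space, and $b,n$ are viewed as functions on the sample. Suppose that

$$\|p\|\le\Gamma\|p\|_m\qquad\text{for all }p\in P_{S;\mathbb V}. \tag{2}$$

Then the triangle inequality gives, for every noise vector and every $p\in P_{S;\mathbb V_h}$,

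$$\|f-\hat f\|\le\|f-p\|+2\Gamma\big(\|f-p\|_m+\|n\|_m\big). \tag{3}$$

Cardenas, Dexter, Moraga and Adcock [1], [2] showed that $O(s\log s)$ well-chosen random samples give a constant $\Gamma$ when $\mathbb V$ is a Hilbert space, extending the scalar result of [3]. See [4] for the removal of the logarithm and [5] for further Hilbert-valued results. Many parametric PDEs are posed in Banach spaces, for which the bounds of [6] multiply the noise by a power of $m$. We ask whether the result of [1] survives in spaces whose geometry is close to Hilbertian.

The standard measures of closeness are type and cotype. Let $\sigma_l$ be independent uniform signs and $1\le r\le2\le q<\infty$. The space $\mathbb V$ has *cotype $q$*, respectively *type $r$*, if the left, respectively right, inequality in

$$K^{-1}\Big(\sum_l\|v_l\|_{\mathbb V}^q\Big)^{1/q}\le\Big(\mathbb E\Big\|\sum_l\sigma_lv_l\Big\|_{\mathbb V}^2\Big)^{1/2}\le K\Big(\sum_l\|v_l\|_{\mathbb V}^r\Big)^{1/r}$$

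holds for some $K$ and all finite families $(v_l)$. By Kwapień's theorem, type 2 and cotype 2 together characterize the spaces isomorphic to Hilbert space [7]. The space is *2-uniformly convex* if, for some $\gamma>0$ and all $v,h$,

$$\tfrac12\|v+h\|_{\mathbb V}^2+\tfrac12\|v-h\|_{\mathbb V}^2\ge\|v\|_{\mathbb V}^2+\gamma\|h\|_{\mathbb V}^2. \tag{4}$$

This implies cotype 2. Throughout, $c$ and $C$ denote positive universal constants.

## II. Main Results

In the lower bounds, $D=[0,1)$ and $\rho$ is Lebesgue measure.

**Case (i): exact data.** A *method* may choose its points randomly and adaptively, and may return any element of $L^2_\rho(D;\mathbb V)$.

**Theorem 2.1 (Lower bound; exact data):** *There is a separable reflexive Banach space $\mathbb V$ of cotype 2 with the following property. Whenever $2\le s\le m\le e^{cs}$, there is a space $P_S$, spanned by $s$ step functions with values $\pm1$, such that for every method using at most $m$ exact samples some $f$ satisfies*

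$$\inf_{p\in P_{S;\mathbb V}}\sup_{y\in D}\|f(y)-p(y)\|_{\mathbb V}\le1,\qquad \mathbb P\Big(\|f-\hat f\|\ge c\sqrt{s/\log m}\Big)\ge\frac12 .$$

Thus any fixed approximation factor can cost exponentially many samples. In $\ell^\infty$, which has no finite cotype, such a bound follows easily from the existence of large families of nearly orthogonal vectors. The content of the theorem is that it holds under the strongest possible cotype assumption.

We glue finite-dimensional spaces together in the manner of Kisliakov [8] and Pisier [9], and, as in [9], we control cotype by lifting random sums through a quotient map. The classical lifting theorem needs a kernel of nontrivial type. Our kernels contain copies of $\ell^1$ of dimension about $m/s$, so it gives no uniform bound. Lemma 3.1 replaces it.

**Case (ii): noisy data.** As in (3), the noise may depend on the sample points. The obstruction now appears arbitrarily close to type 2 and cotype 2.

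**Theorem 2.2 (Lower bound; noisy data):** *Let $2<q<\infty$ and $q'=q/(q-1)$. There is a separable Banach space $\mathbb V_q$ of type 2 and cotype $q$, whose dual is 2-uniformly convex and of type $q'$, with the following property. Let $\mathbb V$ be either $\mathbb V_q$ or $\mathbb V_q^*$, and let $s,m,P_S$ be as in Theorem 2.1. For any $y_1,\dots,y_m\in D$ there is $p\in P_{S;\mathbb V}$ with*

$$\max_i\|p(y_i)\|_{\mathbb V}\le1,\qquad\|p\|\ge c\,(s/\log m)^{1/2-1/q}.$$

This limits every method. Run the method on zero data and apply the theorem to the points it selects. Both $f=p$ and $f=-p$ produce these data with noise at most one, and the error for one of them is at least $\|p\|$. Hence, *for every $(r,q)\ne(2,2)$, there is a space of type $r$ and cotype $q$ in which bounded noise amplification needs exponentially many samples for some $P_S$.*

Norms that single out a subset of a nearly orthogonal family were used by Pisier in [10]. Here we must also keep type 2 or cotype 2, and attain the right exponent. Exponential lower bounds are known for discretizing the scalar *uniform* norm [11]. In the other direction, polynomially many samples suffice for $\ell^q$-valued regression when the outer norm is also $L^q$ [12].

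Both theorems also hold for a subset $S$ of the Walsh basis, with $s/\log m$ replaced by its square root. The exponential lower bounds therefore apply to an orthonormal dictionary with $\theta=\Theta=1$ in the notation of [1]. They apply all the more when $S$ is unknown.

**Sharpness.** Let $\psi_1,\dots,\psi_d$ be an orthonormal basis of an arbitrary $P_S\neq\{0\}$, and set $1/w=\frac12+\frac1{2d}\sum_j\psi_j^2$. Draw the $y_i$ independently from $w^{-1}\mathrm d\rho$, which is a mixture of $\rho$ and the optimal measure of [3].

**Theorem 2.3 (Upper bounds):** *Let $\mathbb V$ be a real Banach space and $0<\epsilon<1$.*

*(a) If $m\ge Cs\log(2s/\epsilon)$, then with probability at least $1-\epsilon$, (2) holds with $\Gamma=\sqrt{2s}$. If $\mathbb V$ has type $r$ and cotype $q$, one may take $\Gamma=C_{\mathbb V,r,q}\,s^{1/r-1/q}$.*

*(b) If $m\ge e^{Cs}\log(2/\epsilon)$, then with probability at least $1-\epsilon$, (2) holds with $\Gamma=6$.*

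*(c) Suppose that (4) holds, the data are exact, and $m\ge Cs\log(2s/\epsilon)+64s/\gamma$. There is an event $\mathcal E$ of probability at least $1-\epsilon$ such that, for every $f\in L^2_\rho(D;\mathbb V)$, the solution of (1) satisfies*

$$\mathbb E\big[1_{\mathcal E}\|f-\hat f\|^2\big]\le8\inf_{p\in P_{S;\mathbb V_h}}\|f-p\|^2.$$

By (a), the powers of $s$ in Theorems 2.1 and 2.2 are optimal. By (b), so is the exponential order of the sample size. By (c), accuracy and stability have different costs in $\mathbb V_q^*$: the first takes $O(s\log s)$ samples, and the second can take $e^{\Theta(s)}$.

These upper bounds use standard tools, namely Banach–Mazur distances [7], sample compression [13] and leave-one-out stability [14]. We include them for comparison.

## III. Proofs

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $x_T$ for the restriction of $x$ to $T$, extended by zero.

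### A. The dictionary

Let $U$ be an $s\times M$ matrix with entries $\pm s^{-1/2}$ and columns $u_j$. Call $U$ *$k$-admissible* if

$$\tfrac12|a|\le|Ua|\le2|a|\quad\text{for all $k$-sparse }a,\qquad|\langle u_i,u_j\rangle|\le2/\sqrt k\quad(i\ne j). \tag{5}$$

A matrix of independent random signs is $k$-admissible with positive probability when $s\ge Ck\log M$. The first condition is the restricted isometry property [15, Ch. 9], and the second follows from Hoeffding's inequality.

Let $M$ be the power of two in $[2m,4m)$. For $m\le e^{cs}$, we obtain a $k$-admissible matrix with an integer $k\ge\max\{1,cs/\log m\}$. Divide $D$ into equal intervals $I_1,\dots,I_M$, and put $\phi_\iota=\sqrt s\,U_{\iota j}$ on $I_j$. The function

$$u(y)=u_j\qquad(y\in I_j)$$

belongs to $P_{S;\mathbb R^s}$.

For the Walsh version, take the $\phi_\iota$ independently and uniformly from the first $M$ Walsh functions. Hoeffding's inequality gives a choice with $|\langle u_i,u_j\rangle|\le C\sqrt{\log(M)/s}$ for $i\neq j$. Gershgorin's theorem then gives (5) with $k\ge c\sqrt{s/\log m}$. The proofs below use only (5).

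We record its consequences. Put $\tau(v)=2|v|/\sqrt k$ and $H(v)=\{j:|\langle u_j,v\rangle|>\tau(v)\}$. Transposing the upper bound in (5) gives

$$|(U^\top v)_T|\le2|v|\quad\text{if }\#T\le k,\qquad\text{and hence}\qquad\#H(v)<k. \tag{6}$$

Split any $a\in\mathbb R^M$ into blocks of $k$ entries in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|a\|_1/\sqrt k$. Therefore

$$|Ua|\le2|a|+2\|a\|_1/\sqrt k,\qquad|a|\le2|Ua|+5\|a\|_1/\sqrt k. \tag{7}$$

By the second inequality and the Hahn–Banach theorem, every $x\in\mathbb R^M$ admits $g\in\mathbb R^s$ with

$$|g|\le2|x|,\qquad\|x-U^\top g\|_\infty\le5|x|/\sqrt k. \tag{8}$$

### B. A property of the square-root LASSO

For $v_1,\dots,v_N\in\mathbb R^s$, define

$$\Lambda(v_1,\dots,v_N)=\min_{a_1,\dots,a_N\in\mathbb R^M}\Big\{\sum_j\Big(\sum_la_{lj}^2\Big)^{1/2}+\sqrt k\Big(\sum_l|v_l-Ua_l|^2\Big)^{1/2}\Big\}.$$

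Up to the factor $\sqrt k$, this is the optimal value of the Hilbert-valued square-root LASSO of [1] with $\lambda=k^{-1/2}$. For $N=1$ it is the scalar value $\Lambda(v)=\min_a\{\|a\|_1+\sqrt k|v-Ua|\}$. The scalar problem may select a different support for each random combination of the $v_l$. The next lemma shows that this freedom gains only a constant factor, however large $M$ is.

**Lemma 3.1:** *If $U$ is $k$-admissible, then $\Lambda(v_1,\dots,v_N)\le C\,\mathbb E\,\Lambda\big(\sum_l\sigma_lv_l\big)$.*

*Proof.* We truncate a dual random sum, as in the proof of Khintchine inequalities in [16], and bound the truncated part by hypercontractivity.

The function $\Lambda$ is a quotient norm, with dual norm

$$\Lambda^*(z_1,\dots,z_N)=\max\Big\{\max_j\Big(\sum_l\langle u_j,z_l\rangle^2\Big)^{1/2},\ \Big(\frac1k\sum_l|z_l|^2\Big)^{1/2}\Big\}.$$

Choose $(z_l)$ of dual norm one with $\sum_l\langle v_l,z_l\rangle=\Lambda(v_1,\dots,v_N)$. Put $v=\sum_l\sigma_lv_l$, $z=\sum_l\sigma_lz_l$ and $\zeta=U^\top z$. Then

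$$\mathbb E\zeta_j^2\le1,\qquad\mathbb E\zeta_j^4\le3,\qquad\mathbb E|z|^2\le k,\qquad\mathbb E|z|^4\le3k^2.$$

Let $R\ge4$ be a constant to be chosen. Let $G$ be the event $|z|^2\le Rk$, and set

$$x_j=\zeta_j\,1_{\{|\zeta_j|>R\}}\,1_G.$$

On $G$ we have $\tau(z)\le R$, so $x$ is supported in $H(z)$. By (6),

$$|x|\le2\sqrt{Rk},\qquad\|x\|_1\le|x|^2/R\le2\sqrt{k/R}\,|x|. \tag{9}$$

*Step 1: the truncated part is small.* Let $\beta^2=\mathbb E|x|^2$, and let $\mathcal T$ be the noise operator on $\{\pm1\}^N$ with parameter $1/\sqrt3$. It is a self-adjoint averaging operator, it multiplies linear functions by $1/\sqrt3$, and it has norm one from $L^{4/3}$ to $L^2$ [17, Ch. 9].

Since $\mathbb P(x_j\ne0)\le R^{-2}$, Hölder's inequality gives

$$\|\mathcal Tx_j\|_{L^2}\le\|x_j\|_{L^{4/3}}\le R^{-1/2}\|x_j\|_{L^2}.$$

Thus $\mathbb E|\mathcal Tx|^2\le\beta^2/R$. Jensen's inequality and (9) give $\mathbb E\|\mathcal Tx\|_1^2\le4k\beta^2/R$. Because $\zeta$ is linear in $\sigma$, the first inequality in (7) yields

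$$\beta^2=\mathbb E\langle x,\zeta\rangle=\sqrt3\,\mathbb E\langle U\mathcal Tx,z\rangle\le\sqrt{3k}\cdot6\beta/\sqrt R.$$

Hence $\beta^2\le108k/R$.

*Step 2: removing it.* On $G$, let $g=g(\sigma)$ be associated with $x$ by (8). Off $G$, let $g=z$. On $G$, (8) and (9) give

$$\|U^\top(z-g)\|_\infty\le R+10\sqrt R,\qquad|z-g|\le5\sqrt{Rk}.$$

So $\Lambda^*(z-g)\le6R$ for every $\sigma$.

The fourth moment bounds and $1_{G^c}\le|z|^2/(Rk)$ give

$$\mathbb E[1_{G^c}|z|^2]\le3k/R,\qquad\mathbb E[1_{G^c}\zeta_j^2]\le3/R,\qquad\mathbb Ex_j^2\le3/R^2.$$

Combining these with (8) and Step 1, we get

$$\mathbb E|g|^2\le4\beta^2+\frac{3k}R\le\frac{Ck}R,\qquad\mathbb E\langle u_j,g\rangle^2\le\frac6{R^2}+\frac{50\beta^2}k+\frac3R\le\frac CR.$$

Let $g_l=\mathbb E[\sigma_lg]$. By Bessel's inequality, $\Lambda^*(g_1,\dots,g_N)\le1/2$ once $R$ is a large enough universal constant. Finally,

$$\Lambda(v_1,\dots,v_N)=\mathbb E\langle v,z-g\rangle+\sum_l\langle v_l,g_l\rangle\le6R\,\mathbb E\Lambda(v)+\tfrac12\Lambda(v_1,\dots,v_N).\qquad\blacksquare$$

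### C. Proof of Theorem 2.1

*The space.* Fix a $k$-admissible $U$. Let $\xi$ range over $\{\pm1\}^M$, and let $\odot$ denote the entrywise product. The space $E$ consists of the tuples $(h,(v_\xi))$ with $h\in\mathbb R^M$ and $v_\xi\in\mathbb R^s$. Set

$$\|(h,(v_\xi))\|_E=\min_{(a_\xi)}\Big\{\sqrt k\,\Big|h-\sum_\xi\xi\odot a_\xi\Big|+\sum_\xi\big(\|a_\xi\|_1+\sqrt k\,|v_\xi-Ua_\xi|\big)\Big\}, \tag{10}$$

where $a_\xi\in\mathbb R^M$. By (7), $\|a\|_1+\sqrt k|Ua|\ge\sqrt k|a|/5$. It follows that

$$\|(h,(v_\xi))\|_E\ge\sum_\xi\Lambda(v_\xi),\qquad\tfrac15\sqrt k\,|h|\le\|(h,0)\|_E\le\sqrt k\,|h|. \tag{11}$$

In particular, (10) is a norm.

*Cotype 2.* Let $x_l=(h_l,(v_{\xi l}))$ be finitely many elements of $E$, and let $B=\mathbb E\|\sum_l\sigma_lx_l\|_E$. Apply Lemma 3.1 for each $\xi$, and sum using (11). We obtain vectors $a_{\xi l}$ with

$$\sum_\xi\Big[\sum_j\Big(\sum_la_{\xi lj}^2\Big)^{1/2}+\sqrt k\Big(\sum_l|v_{\xi l}-Ua_{\xi l}|^2\Big)^{1/2}\Big]\le CB.$$

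Put $x_l'=(\sum_\xi\xi\odot a_{\xi l},(v_{\xi l}))$. In (10), use $a_{\xi l}$ for $x_l'$, and use $\sum_l\sigma_la_{\xi l}$ for $\sum_l\sigma_lx_l'$. The first term vanishes in both cases. Minkowski's and Jensen's inequalities give, respectively,

$$\Big(\sum_l\|x_l'\|_E^2\Big)^{1/2}\le CB,\qquad\mathbb E\Big\|\sum_l\sigma_lx_l'\Big\|_E\le CB.$$

Each $x_l-x_l'$ has the form $(h_l',0)$. By (11) and the Khintchine inequality in Euclidean space,

$$\Big(\sum_l\|x_l-x_l'\|_E^2\Big)^{1/2}\le5\sqrt3\,\mathbb E\Big\|\sum_l\sigma_l(x_l-x_l')\Big\|_E\le CB.$$

Thus $E$ has cotype 2 with a universal constant. Let $\mathbb V$ be the $\ell^2$-sum of these spaces over the countably many admissible pairs $(U,k)$. It is separable, reflexive and of cotype 2.

*The functions.* Work in the summand belonging to the matrix chosen in Section III-A. Define $f_\xi(y)=(\xi_je_j,0)$ for $y\in I_j$. Let $p_\xi(y)$ have the entry $-u(y)$ in position $\xi$ and zeros elsewhere, so that $p_\xi\in P_{S;\mathbb V}$. In (10), take $a_\xi=e_j$ and all other $a_{\xi'}=0$. This shows that

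$$\|f_\xi(y)-p_\xi(y)\|_{\mathbb V}\le1\qquad\text{for every }y.$$

Draw $\xi$ uniformly. A sample in $I_j$ reveals only $\xi_j$. Condition on the method's randomness and observations. Then $\hat f$ is fixed, at least $M/2$ intervals are unvisited, and their signs remain independent and uniform.

By (11) and the triangle inequality in $L^2(I_j;\mathbb V)$, at least one value of $\xi_j$ makes the squared error on $I_j$ at least $k/(25M)$. With probability at least $1/2$, this occurs on at least half of the unvisited intervals. In that case $\|f_\xi-\hat f\|\ge\sqrt k/10$. By averaging, some fixed $\xi$ gives this error with probability at least $1/2$. $\blacksquare$

### D. Proof of Theorem 2.2

For $J\subseteq\{1,\dots,M\}$ and $v\in\mathbb R^s$, define

$$\|v\|_J=\min\Big\{\big(\|x\|_q^2+k^{2/q}t^2\big)^{1/2}:\ x\in\mathbb R^J,\ \ t\ge\tau(v),\ \ |\langle u_j,v\rangle-x_j|\le t\ \ (j\in J)\Big\}.$$

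The constraints define a convex cone in $(v,x,t)$ that is invariant under negating $(v,x)$, and $t\geq\tau(v)$. Hence $\|\cdot\|_J$ is a norm. The definition and the Cauchy–Schwarz inequality give

$$k^{1/q}\tau(v)\le\|v\|_J,\qquad\|(U^\top v)_T\|_q\le\sqrt3\,\|v\|_J\quad(T\subseteq J,\ \#T\le2k). \tag{12}$$

The choice $t=\tau(v)$ gives

$$\|v\|_J\le\|(U^\top v)_{H(v)\cap J}\|_q+k^{1/q}\tau(v). \tag{13}$$

**Lemma 3.2:** *The norm $\|\cdot\|_J$ has cotype $q$ with a constant depending only on $q$, and*

$$\tfrac12\|v+h\|_J^2+\tfrac12\|v-h\|_J^2\le\|v\|_J^2+10q\|h\|_J^2. \tag{14}$$

*Proof.* For (14) we may assume $v\ne0$. Let $(x,t)$ be optimal for $v$, and write $\langle u_j,v\rangle=x_j+tz_j$ with $|z_j|\le1$ for $j\in J$. Put

$$\lambda=\frac{4\langle v,h\rangle}{kt},\qquad t_\pm=\big(t^2\pm2t\lambda+\tau(h)^2\big)^{1/2}.$$

Since $t\ge\tau(v)$, we have $|\lambda|\le\tau(h)$, $t_\pm\ge\tau(v\pm h)$ and $t_\pm\ge|t\pm\lambda|$.

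Let $T=J\cap(H(v+h)\cup H(v-h))$, which has at most $2k$ elements by (6). Let $\delta=(U^\top h-\lambda z)_T$. The pair $(x_T\pm\delta,t_\pm)$ is feasible for $v\pm h$. Indeed, the residual equals $(t\pm\lambda)z_j$ on $T$, and its modulus is at most $\tau(v\pm h)$ on $J\setminus T$.

By (12), $\|\delta\|_q\le(\sqrt3+\sqrt2)\|h\|_J$. The smoothness inequality for $\ell^q$ [18] reads

$$\tfrac12\|x_T+\delta\|_q^2+\tfrac12\|x_T-\delta\|_q^2\le\|x_T\|_q^2+(q-1)\|\delta\|_q^2.$$

Together with $\frac12(t_+^2+t_-^2)=t^2+\tau(h)^2$ and (12), this proves (14).

For the cotype, take $v_1,\dots,v_N$ and put

$$B^2=\mathbb E\Big\|\sum_l\sigma_lv_l\Big\|_J^2,\qquad A^2=\sum_l|v_l|^2,\qquad\omega_j^2=\sum_l\langle u_j,v_l\rangle^2.$$

By (12),

$$\Big(\sum_l\big(k^{1/q}\tau(v_l)\big)^q\Big)^{1/q}\le2k^{1/q-1/2}A\le B.$$

Now let $T$ index the $k$ largest $\omega_j$ with $j\in J$, or let $T=J$ if $\#J\le k$. By (6), $\omega_j\le2A/\sqrt k$ on $J\setminus T$. Applying (6) also to each $H(v_l)$, we get

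$$\sum_l\big\|(U^\top v_l)_{(H(v_l)\cap J)\setminus T}\big\|_q^q\le(2A/\sqrt k)^{q-2}\cdot4A^2\le B^q.$$

The set $T$ does not depend on $l$ or on the signs. So the cotype of $\ell^q$ and (12) give

$$\Big(\sum_l\|(U^\top v_l)_T\|_q^q\Big)^{1/q}\le C_qB.$$

Substituting these three bounds into (13) proves the lemma. $\blacksquare$

Let $\mathbb V_q$ be the $\ell^2$-sum of the spaces $(\mathbb R^s,\|\cdot\|_J)$ over all admissible $(U,k)$ and all $J$. Cotype $q$ and (14) pass to this sum, and iterating (14) gives type 2. By the duality of smoothness and convexity [18], $\mathbb V_q^*$ satisfies (4) with $\gamma=1/(10q)$. It has type $q'$, because the dual of a space of type greater than one and cotype $q$ has type $q'$ [19].

Recall that $|u_j|=1$, and write $\|\cdot\|_J^*$ for the dual norm. For $j\in J$, (12) gives

$$\|u_j\|_J\ge1/\sqrt3,\qquad\|u_j\|_J^*\le\sqrt3.$$

For $j\notin J$, the set $H(u_j)\cap J$ is empty by (5). Then (13) gives

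$$\|u_j\|_J\le2k^{1/q-1/2},\qquad\|u_j\|_J^*\ge\tfrac12k^{1/2-1/q}.$$

Given the sample points, let $J$ index the unvisited intervals if $\mathbb V=\mathbb V_q$, and the visited intervals if $\mathbb V=\mathbb V_q^*$. Regard $u$ as a function into the corresponding summand of $\mathbb V$. The unvisited intervals have total measure at least $1/2$. In both cases, therefore,

$$\|u\|\ge\frac{k^{1/2-1/q}}{2\sqrt6}\,\max_i\|u(y_i)\|_{\mathbb V}.$$

Rescaling $u$ gives $p$. $\blacksquare$

### E. Proof of Theorem 2.3

The choice of $w$ gives

$$w(y)|p(y)|^2\le2s\|p\|^2\qquad(p\in P_S). \tag{15}$$

Applying a norming functional at $p(y)$ extends (15) to $P_{S;\mathbb V}$. By the matrix Chernoff bound, as in [3], if $m\ge Cs\log(2s/\epsilon)$ then with probability at least $1-\epsilon$,

$$\|p\|^2\le2\|p\|_m^2\qquad\text{for all }p\in P_S. \tag{16}$$

*(a)* Summing over coordinates extends (16) to Hilbert-valued functions. Each $p\in P_{S;\mathbb V}$ takes values in a subspace of dimension at most $s$. The Banach–Mazur distance of this subspace from Euclidean space is at most $\sqrt s$, by John's theorem. Under type $r$ and cotype $q$ it is at most $C_{\mathbb V,r,q}\,s^{1/r-1/q}$, by the theorems of Kwapień and Tomczak-Jaegermann [7]. This proves (a).

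*(b)* Let $X(y)=\sqrt{w(y)}\,(\psi_j(y))_j$ and $X_i=X(y_i)$. Write $\nu$ for the law of the $X_i$ and $\hat\nu$ for their empirical measure. For $T\subseteq\{1,\dots,m\}$ with $\#T\le5^s$, let $K_T$ be the convex hull of $0$ and the $\pm X_i$, $i\in T$. Let $A_T$ be the complement of $2K_T$.

Condition on the points indexed by $T$, and apply the Chernoff bound to the others, of which there are at least $m/2$. This gives

$$\nu(A_T)\le4\hat\nu(A_T)+\frac1{4s} \tag{17}$$

except with probability $e^{-m/(64s)}$. There are at most $(m+1)^{5^s}$ sets $T$, so (17) holds for all of them with probability at least $1-\epsilon$.

Let $\|p\|=1$. There is a seminorm $F$ with $\sqrt{w(y)}\|p(y)\|_{\mathbb V}=F(X(y))$. For $t>0$, let $K$ be the convex hull of $0$ and those $\pm X_i$ with $F(X_i)\le t$. Among these $X_i$, choose a maximal family with mutual distances exceeding $1/2$ in the norm with unit ball $K$, and let $T$ index it. Comparing volumes gives $\#T\le5^s$.

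Maximality gives $K\subseteq K_T+K/2$, hence $K\subseteq2K_T$. So $A_T$ contains no $X_i$ with $F(X_i)\le t$, while it contains $\{F>2t\}$. Now (15) and (17) give

$$1=\int_0^{2s}\nu(F^2>x)\,\mathrm dx\le4\int_0^\infty\hat\nu(4F^2>x)\,\mathrm dx+\frac12=16\|p\|_m^2+\frac12 .$$

Thus (2) holds with $\Gamma=\sqrt{32}<6$.

*(c)* Let $m_0=\lceil m/2\rceil$, and let $\mathcal E$ be the event that (16) holds for the first $m_0$ points. On $\mathcal E$, (15) and a norming functional give

$$w(y)\|p(y)\|_{\mathbb V}^2\le\frac{8s}m\sum_{j\le m_0}w(y_j)\|p(y_j)\|_{\mathbb V}^2\qquad(p\in P_{S;\mathbb V}). \tag{18}$$

Draw one more independent point $y_{m+1}$. Put

$$\ell_i(p)=\sqrt{w(y_i)}\,\|f(y_i)-p(y_i)\|_{\mathbb V},\qquad L=\sum_{i\le m+1}\ell_i^2.$$

Over $P_{S;\mathbb V_h}$, let $p^*$ minimize $L$, and for $i>m_0$ let $p^i$ minimize $L-\ell_i^2$. On $\mathcal E$ these minimizers are unique, by (4) and (18). Apply (4) at the midpoint of $p^*$ and $p^i$, and then use (18):

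$$\frac{\gamma m}{16s}\big(\ell_i(p^i)-\ell_i(p^*)\big)^2\le L(p^i)-L(p^*)\le\ell_i(p^i)^2.$$

Since $m\ge64s/\gamma$, it follows that $\ell_i(p^i)\le2\ell_i(p^*)$. The points with $i>m_0$ are exchangeable, and $p^{m+1}=\hat f$. Hence, for every $p\in P_{S;\mathbb V_h}$,

$$\mathbb E\big[1_{\mathcal E}\|f-\hat f\|^2\big]=\frac{\sum_{i>m_0}\mathbb E[1_{\mathcal E}\ell_i(p^i)^2]}{m+1-m_0}\le\frac{4\,\mathbb EL(p)}{m+1-m_0}\le8\|f-p\|^2.\qquad\blacksquare$$

## IV. Conclusion

Among the classes of spaces defined by type and cotype, the stable log-linear sampling theorem of [1] holds only for the class isomorphic to Hilbert space. In every other class, the worst-case sample size for a fixed, sufficiently large stability constant is $e^{\Theta(s)}$. Cotype 2 alone does not prevent this growth even for exact data and adaptive methods.

Our spaces are constructed for the purpose, and the hard set $S$ depends on $m$. We make no exponential claim for $L^q$ or Sobolev spaces with $q<\infty$, or for polynomial spaces on lower sets. Stability theorems with subexponential sample size must use structure of this kind, beyond type and cotype. The exact dependence on $\log m$, between Theorems 2.1 and 2.2 on one side and Theorem 2.3(a) on the other, remains open.

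## References

[1] J. M. Cardenas, N. Dexter, S. Moraga, and B. Adcock, "The quest for optimal sampling strategies for learning sparse approximations in high dimensions."

[2] B. Adcock, J. M. Cardenas, N. Dexter, and S. Moraga, "Towards optimal sampling for learning sparse approximations in high dimensions," *arXiv:2202.02360*, 2022.

[3] A. Cohen and G. Migliorati, "Optimal weighted least-squares methods," *SMAI J. Comput. Math.*, vol. 3, pp. 181–203, 2017.

[4] M. Dolbeault and A. Cohen, "Optimal pointwise sampling for $L^2$ approximation," *arXiv:2105.05545*, 2021.

[5] F. Bartel and D. Dũng, "Sampling recovery in Bochner spaces and applications to parametric PDEs," *arXiv:2409.05050*, 2024.

[6] B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga, "Near-optimal learning of Banach-valued, high-dimensional functions via deep neural networks," *arXiv:2211.12633*, 2022.

[7] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

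[8] S. V. Kisliakov, "On spaces with 'small' annihilators," *Zap. Nauchn. Sem. LOMI*, vol. 65, pp. 192–195, 1976.

[9] G. Pisier, "Counterexamples to a conjecture of Grothendieck," *Acta Math.*, vol. 151, pp. 181–208, 1983.

[10] G. Pisier, "On the metric entropy of the Banach–Mazur compactum," *Mathematika*, vol. 61, pp. 179–198, 2015.

[11] B. Kashin, S. Konyagin, and V. Temlyakov, "Sampling discretization of the uniform norm," *arXiv:2104.01229*, 2021.

[12] D. P. Woodruff and T. Yasuda, "Coresets for multiple $\ell_p$ regression," *arXiv:2406.02432*, 2024.

[13] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, pp. 499–526, 2002.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[16] U. Haagerup and M. Musat, "On the best constants in noncommutative Khintchine-type inequalities," *J. Funct. Anal.*, vol. 250, pp. 588–624, 2007.

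[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, pp. 463–482, 1994.

[19] G. Pisier, "Holomorphic semi-groups and the geometry of Banach spaces," *Ann. of Math.*, vol. 115, pp. 375–392, 1982.
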